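# A Dichotomy for Global Solutions to the Complete Vehicle Energy Management Problem on Tree Networks with Monotone Converters

Claude

*Autonomous unpublished manuscript*

**Abstract**—Complete vehicle energy management (CVEM) is a nonconvex optimal control problem on a network of quadratic power converters and linear energy buffers. Padilla, Belgioioso and Donkers stated that, on trees and under strict feasibility of a relaxation, all its local solutions are global. This fails in general, and we determine the trees on which it holds. We assume monotone converters, cost-free links between nodes, and source costs that do not decrease with the power supplied. A network is called *separated* if no chain joining two buffers through energy conserving nodes contains a nonlinear converter. On a separated tree, an explicitly tightened convex relaxation is exact and all local minimizers and KKT points are global, for arbitrary loads and linear buffer dynamics. On every other fixed tree there can be exponentially many non-global local minimizers, and for rational data feasibility is NP-hard. We also treat arbitrary topologies with scalar buffers, under sign conditions on their dynamics and costs. There, forward-backward splitting on the nonconvex penalty function converges to a global solution of any feasible instance, provided that the initial point has no power surplus at conserving nodes.

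## I. INTRODUCTION

The fuel consumption of a hybrid vehicle and the range of an electric one depend on how power is shared among engines, electric machines, batteries and auxiliaries. Complete vehicle energy management (CVEM) optimizes these flows together [1], [2]. Converter losses make the problem nonconvex. It is therefore important to know on which architectures a local solution can be trusted, and whether a solution can be computed efficiently.

Convex reformulations answer these questions in several cases. East and Cannon [3] convexify the problem for a hybrid vehicle with one battery, and conditions for storage dispatch are given in [4], [5]. Sojoudi and Lavaei [6] show that a relaxation finds the optimal injections, although not necessarily the flows, in static networks with monotone convex line models and costs. Zhou and Low [7] exclude spurious local optima by moving relaxed points to the feasible set along paths of decreasing cost. Penalized relaxations recover feasible points near a regular initial point [8], and first-order methods find global solutions of problems that become convex after a change of variables [9]. On the negative side, AC power flow feasibility is NP-hard on trees whose size is part of the input [10].

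The closest work is that of Padilla, Belgioioso and Donkers [11]. Their Theorem 1 states that on a tree, strict feasibility of the natural relaxation implies that this relaxation is exact and that CVEM has only global solutions. Heuts and Donkers [12, Theorem 5] state exactness for a wider class of converters. The example in Section IV-A satisfies the hypotheses of both statements, yet it has a relaxation gap and a non-global local minimizer. A primal-dual forward-backward (FB) method is also proposed in [11]. Its convergence is attributed to [13], which concerns descent on a single function, whereas that method ascends in the multipliers.

In this paper, we replace [11, Theorem 1] by a necessary and sufficient condition on the network. It applies to trees with monotone converters, under sign conditions on the costs of the subsystems without storage. When the condition holds, no constraint qualification is needed, buffers may have any dimension, and instances with a gap in the natural relaxation are covered. When it fails, both the local minimizers and the NP-hardness occur on the given network, with its given converter curves and power limits. We then prove global convergence of a parallel FB method for a class of scalar buffers on any topology. The method needs an initial point without surplus, and the hardness result shows that the existence of such a point is NP-hard to decide.

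*Nomenclature:* The Euclidean norm is $\|\cdot\|$, the projection onto a closed convex set $\Omega$ is $\operatorname{proj}_\Omega$, and $e_k$ is a unit coordinate vector. We write $s_+=\max\{s,0\}$.

## II. GLOBAL SOLUTIONS TO THE CVEM PROBLEM

We first recall the model of [11] and state the main theorem. Its two parts are proved in Sections II-D and II-E.

### A. Power Network Model

There are $M$ subsystems and $J$ nodes. The nodes are divided into energy conserving nodes $\mathcal J_c$ and dissipating nodes $\mathcal J_d$. At time $k\in\{0,\dots,K-1\}$, subsystem $m$ has an input $u_{m,k}$ in a bounded interval $U_m=[\underline u_m,\bar u_m]$ of positive length. Its output is
$$y_{m,k}=f_m(u_{m,k}),\qquad f_m(s)=\tfrac12q_{2,m}s^2+q_{1,m}s+q_{0,m},\qquad q_{2,m}\ge0 .$$
Its *draw* from node $j$ is the power
$$r_{j,m}(s)=c_{j,m}f_m(s)+d_{j,m}s,$$
where $c_{j,m}\in\{0,1\}$, $\sum_jc_{j,m}\le1$ and $d_{j,m}\in\{-1,0,1\}$. The subsystem is *attached* to $j$ if $(c_{j,m},d_{j,m})\ne(0,0)$. It is *nonlinear* if $r_{j,m}''>0$ for some $j$.

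**Assumption 1:** If $m$ is attached to $j$, then $r'_{j,m}$ has no zero in $U_m$. Each subsystem is of one of three kinds.

- A *bridge* has no state and is attached to exactly two nodes. The derivatives of its two draws have opposite signs.
- A *source* has no state and is attached to exactly one node.
- A *buffer* has a state and is attached to exactly one node. □

For $r_{j,m}=f_m$, the derivative condition is condition (7) of [11]. The condition on bridges says that taking more power at one end delivers more at the other.

The data above, apart from $K$, form the *network*. It is a *tree* if its nodes and bridges form a tree.

### B. Optimal Control Problem

A *mission* specifies the remaining data:

1. The horizon $K$ and the loads $w_{j,k}\in\mathbb R$.
2. For each buffer, dynamics $x_{m,k+1}=A_mx_{m,k}+B_mu_{m,k}$ of any dimension, an initial state, and bounds $\underline x_{m,k}\le x_{m,k}\le\bar x_{m,k}$ for $k=1,\dots,K$. Bounds may coincide or be infinite, so terminal constraints are included.
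3. Costs $p_m(s)=a_mf_m(s)+b_ms$, with $a_m\ge0$ and $b_m\in\mathbb R$. Bridges have zero cost. A source at node $j$ satisfies $p_m'r_{j,m}'\le0$ on $U_m$, so that supplying more power never costs less. Buffer costs are not further restricted.

A source whose cost violates item 3 can be declared a buffer without state bounds.

Let $\Omega_m\subseteq U_m^K$ be the polytope of input sequences that respect the bounds of subsystem $m$, and let $\Omega=\prod_m\Omega_m$. Put
$$F(u)=\sum_{m,k}p_m(u_{m,k}),\qquad g_{j,k}(u)=w_{j,k}+\sum_mr_{j,m}(u_{m,k}).$$
After elimination of outputs and states, the CVEM problem is
$$\min_{u\in\Omega}F(u)\quad\text{s.t.}\quad g_{j,k}(u)=0\ \ (j\in\mathcal J_c),\qquad g_{j,k}(u)\le0\ \ (j\in\mathcal J_d),\quad\text{for all }k.\tag{1}$$
We denote its feasible set by $X$ and its value by $p^{\rm NC}$. A negative value of $g_{j,k}$ is a power *surplus*. We have $X=C\cap D$, where
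$$C=\{u\in\Omega: g_{j,k}(u)\le0\text{ for all }j,k\},\qquad D=\{u\in\Omega: g_{j,k}(u)\ge0\text{ for all }j\in\mathcal J_c\text{ and all }k\}.$$
The function $F$ and the set $C$ are convex.

The relaxation in [11] replaces $y_{m,k}=f_m(u_{m,k})$ by $y_{m,k}\ge f_m(u_{m,k})$. Since $a_m,c_{j,m}\ge0$, its value $p^{\rm CR}$ satisfies
$$\min_CF\le p^{\rm CR}\le p^{\rm NC}.\tag{2}$$

### C. A Dichotomy for Tree Networks

A *chain* consists of two distinct buffers and a path of conserving nodes and bridges that joins their nodes. The path may be a single conserving node. The network is *separated* if no chain contains a nonlinear subsystem, the two buffers included.

For example, every network with one buffer is separated. If all buffers of a tree are nonlinear, separation means that the path between any two of them contains a dissipating node.

**Theorem 1:** Fix a tree network that satisfies Assumption 1.

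(i) Suppose that the network is separated. For every mission there are a polyhedron $P\supseteq X$ and a Lipschitz map $\Pi:C\cap P\to X$ such that
$$\Pi(u)=u\ \text{ on }X,\qquad F(\Pi(u))\le F(u)\ \text{ on }C\cap P.$$
Computing $P$ and evaluating $\Pi$ take $O((M+J)K)$ arithmetic operations, comparisons and square roots. Problem (1) is feasible exactly when the convex problem
$$\min\{F(u):u\in C\cap P\}\tag{3}$$
is feasible. The two values agree, and $\Pi$ maps minimizers of (3) to global minimizers of (1). Every local minimizer and every KKT point of (1) is a global minimizer.

(ii) Suppose that the network is not separated. For every $K$, some mission has at least $2^K-1$ local minimizers that are not global. If the network data are rational, deciding feasibility of a given mission is NP-hard. If moreover some chain contains two nonlinear subsystems, NP-hardness holds even with zero costs and with buffers that are scalar integrators constrained only in their final state.

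In particular, such a tree has only global solutions for all missions if and only if it is separated.

### D. An Equivalent Convex Formulation for Separated Networks

We compute how much power each branch can absorb, and then push any surplus away from the buffers. The final passage from a cost-nonincreasing deformation to global optimality follows the idea of [7].

*Proof of Theorem 1(i):* Delete the dissipating nodes and call the remaining connected components *clusters*. The *core* of a cluster is the smallest subtree containing all its nodes that carry buffers. If there are none, take any one node as the core. Every other node of the cluster has a parent, namely its neighbor toward the core.

For $j\in\mathcal J_c$, let $I_j$ consist of the buffers and core bridges attached to $j$, together with the bridge to its parent if it has one. Let $O_j$ contain the other subsystems attached to $j$. These are sources, bridges to children, and bridges to dissipating nodes. The sets $O_j$ are pairwise disjoint.

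A node outside the core has $|I_j|=1$. If a cluster has at most one buffer, its single core node has $|I_j|\le1$. Otherwise, all its buffers and core bridges lie on chains. Separation therefore gives, for every $j\in\mathcal J_c$,
$$|I_j|\le1\quad\text{or}\quad r_{j,m}\text{ is affine for all }m\in I_j.\tag{4}$$

*Construction of $P$.* For each $k$, proceed from the leaves to the core and associate with node $j$ the cut
$$w_{j,k}+\sum_{m\in I_j}r_{j,m}(u_{m,k})+\sum_{m\in O_j}\kappa_{m,k}\ge0,\qquad \kappa_{m,k}=\max_{s\in U_{m,k}}r_{j,m}(s).\tag{5}$$
Here $U_{m,k}=U_m$, unless $m$ leads to a child $i$. In that case $I_i=\{m\}$, and $U_{m,k}$ is the set of inputs in $U_m$ that satisfy the cut at $i$. By monotonicity this set is a closed interval, found by solving at most one quadratic equation. If it is empty, stop and put $P=\emptyset$.

Otherwise, let $P$ be defined by the input bounds and all the cuts. By (4) and monotonicity, $P$ is a polyhedron.

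Let $u\in X$. If $u$ satisfies the cuts at the children of $j$, then $r_{j,m}(u_{m,k})\le\kappa_{m,k}$ for all $m\in O_j$, and $g_{j,k}(u)=0$ implies the cut at $j$. By induction, no $U_{m,k}$ is empty and $u\in P$. Hence $X\subseteq P$.

*Construction of $\Pi$.* Let $u\in C\cap P$. For each $k$, visit the conserving nodes, taking core nodes first and parents before children. We maintain that the current point belongs to $C\cap P$. At node $j$, the cut gives
$$0\le-g_{j,k}(u)\le\sum_{m\in O_j}\big(\kappa_{m,k}-r_{j,m}(u_{m,k})\big),$$
and each summand is nonnegative. Take the subsystems of $O_j$ in a fixed order. Raise the draw of each by the smaller of its summand and the remaining surplus. Afterwards $g_{j,k}=0$.

Every changed input stays in $U_{m,k}$, so all cuts remain valid. No buffer input changes. A changed bridge draws less from its other node, so $g\le0$ is preserved there. A changed source does not cost more. No subsystem attached to $j$ is changed later in the sweep.

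The final point $\Pi(u)$ therefore lies in $X$ and satisfies $F(\Pi(u))\le F(u)$. If $u\in X$, nothing changes. The map $\Pi$ is a fixed finite composition of sums, minima, the draws and their inverses, so it is Lipschitz by Assumption 1. Both sweeps have the stated operation count, and the assertions about (3) follow.

*Global optimality.* Let $v\in X$, let $z$ be a global minimizer, and put $v_t=\Pi((1-t)v+tz)$ for $t\in[0,1]$. Then
$$v_t\in X,\qquad\|v_t-v\|=O(t),\qquad F(v_t)\le F(v)-t\big(F(v)-p^{\rm NC}\big).\tag{6}$$
Thus a local minimizer $v$ has $F(v)=p^{\rm NC}$.

Now let $v$ be a KKT point. This means that for some multipliers, nonnegative and complementary at the dissipating nodes, the function $\mathcal L=F+\sum\lambda_{j,k}g_{j,k}$ satisfies $\langle\nabla\mathcal L(v),u-v\rangle\ge0$ for all $u\in\Omega$. Then
$$F(v_t)\ge\mathcal L(v_t)\ge\mathcal L(v)-O(t^2)=F(v)-O(t^2).$$
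Together with (6), this again gives $F(v)=p^{\rm NC}$. ■

This proof needs only the clusters to be trees. Part (i) therefore also allows cycles that pass through dissipating nodes.

### E. Networks That Are Not Separated

Fix a chain with a nonlinear subsystem and label its buffers $1$ and $2$. After changing the signs of their inputs if necessary, both have increasing draws. Choose a node $j^*$ of the chain. If the chain has two nonlinear subsystems, choose $j^*$ between them.

Define a reference input $\hat u$ as follows.

- Buffers $1$ and $2$ are at $\bar u_1$ and $\bar u_2$.
- Each subsystem outside the chain that is attached to a chain node draws the most it can from that node. In a tree, it is attached to only one chain node.
- All remaining inputs, including those of the chain bridges, are at the midpoints of their ranges.

Let $\hat w$ be the loads that balance every node at $\hat u$. We use missions with
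$$w_{j^*,k}=\hat w_{j^*}+\rho_k,\qquad w_{j,k}=\hat w_j\quad(j\ne j^*).\tag{7}$$
Unless stated otherwise, costs are zero and buffers are integrators without state bounds. Put $\xi_{i,k}=\bar u_i-u_{i,k}\ge0$ for $i=1,2$.

Starting from $\hat u$, lower the input of buffer $i$ by $\xi$. Adjust the bridges between it and $j^*$ so that the nodes before $j^*$ stay balanced. Let $G_i(\xi)$ be the resulting decrease in the draw from $j^*$.

The function $G_i$ is a composition. Its first factor is $\xi\mapsto r(\bar u_i)-r(\bar u_i-\xi)$, where $r$ is the draw of the buffer. Each bridge contributes a factor that sends the increase of its draw $r_{\rm a}$ at the end away from $j^*$ to the decrease of its other draw $r_{\rm b}$. We have
$$\frac{dr_{\rm b}}{dr_{\rm a}}=\frac{r_{\rm b}'}{r_{\rm a}'}<0,\qquad\frac{d^2r_{\rm b}}{dr_{\rm a}^2}=\frac{r_{\rm b}''-(r_{\rm b}'/r_{\rm a}')\,r_{\rm a}''}{(r_{\rm a}')^2}\ge0 .$$
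Thus each factor is smooth on a nondegenerate interval starting at zero, vanishes at zero, has positive derivative, and is concave. Its second derivative is negative when the subsystem is nonlinear.

Consequently, for a small rational $\rho>0$, the inverses $\varphi_i=G_i^{-1}$ are smooth on $[0,2\rho]$ and satisfy
$$\varphi_i(0)=0,\qquad\varphi_i'>0,\qquad\varphi_i''\ge0.$$
If side $i$ of the chain contains a nonlinear subsystem, then $\varphi_i''>0$.

**Lemma 1:** Consider the loads (7) with $0\le\rho_k\le2\rho$. If $u\in D$, then $s_k=G_1(\xi_{1,k})$ is defined and
$$0\le s_k\le\rho_k,\qquad\xi_{1,k}=\varphi_1(s_k),\qquad\xi_{2,k}\le\varphi_2(\rho_k-s_k).\tag{8}$$
Conversely, for any $s_k\in[0,\rho_k]$, there are inputs within their ranges that balance all nodes and have $\xi_{1,k}=\varphi_1(s_k)$ and $\xi_{2,k}=\varphi_2(\rho_k-s_k)$.

*Proof:* No subsystem outside the chain can draw more from a chain node than it does at $\hat u$. Consider a chain node $j\neq j^*$. Since $g_{j,k}\ge0$, the bridge toward $j^*$ must increase its draw by at least the decrease in the draw of the preceding chain subsystem. By induction along each side, $G_i(\xi_{i,k})$ is defined, and side $i$ lowers its draw from $j^*$ by at least this amount. Therefore
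$$0\le g_{j^*,k}(u)\le\rho_k-G_1(\xi_{1,k})-G_2(\xi_{2,k}),$$
which gives (8). For the converse, make the adjustments that define $G_1$ and $G_2$ and leave all other inputs at $\hat u$. ■

*Proof of Theorem 1(ii):*

*Local minimizers.* Take $\rho_k=\rho$ and weights $b_1,b_2>0$. By Lemma 1, every feasible point satisfies
$$F(u)\ge K(b_1\bar u_1+b_2\bar u_2)-\sum_kV(s_k),\qquad V(s)=b_1\varphi_1(s)+b_2\varphi_2(\rho-s).$$
Equality holds at the points given by the converse part of the lemma.

We have $V''>0$. For $b_i=1/\varphi_i(\rho)$ we get $V(0)=V(\rho)$, and hence $V'(0)<0<V'(\rho)$. Increase $b_1$ slightly. The two derivative signs persist, and now $V(\rho)>V(0)$. Since $s_k$ depends continuously on $u$, each of the $2^K$ choices $s_k\in\{0,\rho\}$ gives a local minimizer. All choices except $s_k\equiv\rho$ are non-global.

*Hardness when the chain has at least two nonlinear subsystems.* Here $\varphi_1'',\varphi_2''>0$. We reduce from equal-cardinality Partition, which is NP-complete [14, SP12]. The input consists of positive integers $n_0,\dots,n_{K-1}$, with $K$ even and with even sum $2T$. The question is whether some index set $S$ has $|S|=K/2$ and $n(S):=\sum_{k\in S}n_k=T$.

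All constants in $O(\cdot)$ below depend only on the network and $\rho$. Let $\gamma\le\min\{1,\rho/2\}$ be a sufficiently small positive rational constant, and set
$$\delta=\gamma/T^2,\qquad\eta=\delta T\le\gamma,\qquad\rho_k=\rho+\delta n_k\le2\rho .$$
Choose rationals $E_1,E_2$ with
$$0\le\tfrac K2\varphi_i(\rho)+\varphi_i'(\rho)\eta-E_i\le\eta^2.$$
This takes polynomial time, because $\varphi_i(\rho)$ and $\varphi_i'(\rho)$ are fixed real algebraic numbers. Use the final state of integrator $i$ to impose $\sum_k\xi_{i,k}\ge E_i$.

If $S$ solves the Partition instance, take $s_k=\rho_k$ on $S$ and $s_k=0$ elsewhere. Convexity gives $\varphi_i(\rho_k)\ge\varphi_i(\rho)+\varphi_i'(\rho)\delta n_k$. Both terminal constraints therefore hold, and $X\ne\emptyset$.

Conversely, suppose only that $D\ne\emptyset$. Lemma 1 gives $s_k\ge0$ and $t_k=\rho_k-s_k\ge0$ with
$$\sum_k\varphi_1(s_k)\ge E_1,\qquad\sum_k\varphi_2(t_k)\ge E_2.\tag{9}$$
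Put $\mu_k=\min\{s_k,t_k\}$, so that $s_kt_k\ge\rho\mu_k/2$. Convexity gives
$$\varphi_1(s_k)\le\frac{s_k}{\rho_k}\varphi_1(\rho_k)-\tfrac12(\min\varphi_1'')s_kt_k,\qquad\varphi_2(t_k)\le\frac{t_k}{\rho_k}\varphi_2(\rho_k).$$
Hence, for a constant $\beta>0$,
$$\frac{\varphi_1(s_k)}{\varphi_1(\rho_k)}+\frac{\varphi_2(t_k)}{\varphi_2(\rho_k)}\le1-\beta\mu_k .$$
Sum over $k$. Replacing $\rho_k$ by $\rho$ in the denominators changes the left side by $O(\sum_k\delta n_k)=O(\eta)$. After this replacement, the left side is at least $K-O(\eta^2)$ by (9). Thus $\sum_k\mu_k=O(\eta)$.

Define
$$S=\{k:s_k\ge t_k\},\qquad\mu'=\sum_{k\in S}\mu_k,\qquad\mu''=\sum_{k\notin S}\mu_k,\qquad\zeta=\delta(n(S)-T).$$
Then $|\zeta|\le\eta$. On $S$ we have $(s_k,t_k)=(\rho+\delta n_k-\mu_k,\mu_k)$, and off $S$ the two entries are interchanged. Taylor expansion at $\rho$ and at $0$ yields
$$\sum_k\varphi_1(s_k)=|S|\varphi_1(\rho)+\varphi_1'(\rho)(\eta+\zeta-\mu')+\varphi_1'(0)\mu''+O(\eta^2),$$
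$$\sum_k\varphi_2(t_k)=(K-|S|)\varphi_2(\rho)+\varphi_2'(\rho)(\eta-\zeta-\mu'')+\varphi_2'(0)\mu'+O(\eta^2).$$
The remainders are as stated because $\sum_k(\delta n_k+\mu_k)^2\le(2\eta+\sum_k\mu_k)^2$.

By (9), both $|S|$ and $K-|S|$ are at least $K/2-O(\eta)$. For small $\gamma$ this forces $|S|=K/2$. With $\theta_i=\varphi_i'(0)/\varphi_i'(\rho)<1$, the inequalities (9) now give
$$\zeta-\mu'+\theta_1\mu''\ge-O(\eta^2),\qquad-\zeta-\mu''+\theta_2\mu'\ge-O(\eta^2).$$
Adding them shows that $\mu',\mu''=O(\eta^2)$. Substituting back gives $|\zeta|=O(\eta^2)$. Hence $|n(S)-T|=O(\delta T^2)=O(\gamma)$, which is less than one for small $\gamma$. So $S$ solves the Partition instance.

*Hardness when the chain has exactly one nonlinear subsystem.* Take $\rho_k=\rho$. If the nonlinear subsystem is a buffer, label it $1$. If it is a bridge, let buffer $1$ be on the side of its affine draw. In both cases, when the chain is balanced with all other inputs at $\hat u$, the input of this subsystem is affine in $\xi_{1,k}$, and $\xi_{2,k}$ is affine in its quadratic draw. Therefore
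$$\psi(\xi)=\varphi_2(\rho-G_1(\xi))$$
is a strictly convex quadratic with rational coefficients, and (8) gives $\xi_{2,k}\le\psi(\xi_{1,k})$.

We use a classical quadratic encoding of ordinary Partition, cf. [15]. Fix a rational $\xi^\circ\in(0,\varphi_1(\rho))$. Given positive integers $n_k$, take a rational $\delta>0$ of polynomial size such that all $\xi^\circ\pm\delta n_k$ lie in this interval. Give buffer $1$ two states, its running sum and its last input. State bounds can then impose
$$|\xi_{1,k}-\xi^\circ|\le\delta n_k,\qquad\sum_k(\xi_{1,k}-\xi^\circ)=0,\qquad\sum_k\xi_{2,k}\ge K\psi(\xi^\circ)+\tfrac12\psi''\delta^2\sum_kn_k^2 .$$
The second constraint implies
$$\sum_k\psi(\xi_{1,k})=K\psi(\xi^\circ)+\tfrac12\psi''\sum_k(\xi_{1,k}-\xi^\circ)^2.$$
By Lemma 1, the mission is therefore feasible exactly when one can take $\xi_{1,k}-\xi^\circ=\pm\delta n_k$ with sum zero. This is Partition. ■

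## III. A GLOBALLY CONVERGENT FORWARD-BACKWARD ALGORITHM

The non-global minimizers above use costs that reward discharging a buffer, whereas the hardness proofs use no costs at all. This section shows that, for the usual storage model, a point of $D$ is enough to reach a global solution by a local method. The network need not be separated, and it need not be a tree.

### A. Reformulation with a Penalty Function

**Assumption 2:** Every buffer has a scalar state, with $A_m>0$, $B_m\ne0$ and $a_m=0$. Either $b_m=0$, or else $A_m=1$ and $b_mr'_{j,m}\le0$ at its node $j$. □

This covers fuel minimization with ideal or self-discharging storage. It also covers minimization of the energy taken from integrator buffers.

Define the balance residuals and their penalty by
$$\pi_{j,k}(u)=\begin{cases}g_{j,k}(u),&j\in\mathcal J_c,\\ g_{j,k}(u)_+,&j\in\mathcal J_d,\end{cases}\qquad Q(u)=\tfrac12\|\pi(u)\|^2 .$$
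This is the quadratic penalty of [11] with unit weights and with the slack variables minimized out. It is nonconvex in general. On $D$, however, its value and gradient agree with those of the convex function
$$Q_+(u)=\tfrac12\sum_{j,k}\big(g_{j,k}(u)_+\big)^2 .$$

### B. An Invariant Set

We show that FB steps cannot leave the generally nonconvex set $D$. The tool is an exchange property of a kind familiar from network flows and discrete convex analysis [16].

**Lemma 2:** Let Assumptions 1 and 2 hold. Suppose that $u,v\in\Omega$ and $r_{j,m}(u_{m,k})<r_{j,m}(v_{m,k})$. Then there is a direction $h$, supported on subsystem $m$ and with $|h_{m,k}|=1$, such that:

1. $u+\tau h\in\Omega$ for small $\tau>0$;
2. $\langle v-u,h\rangle\ge|v_{m,k}-u_{m,k}|$;
3. $\langle\nabla F(v),h\rangle\le0$, and $\langle\nabla g_{i,l}(v),h\rangle\le0$ for all $(i,l)\ne(j,k)$.

*Proof:* After a change of sign, $r'_{j,m}>0$ and $u_{m,k}<v_{m,k}$. For a bridge or a source, $h=e_k$ has all three properties.

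For a buffer, drop the index $m$ and change the sign of the state so that $B>0$. Let $\Delta u=v-u$, and let $\Delta x$ be the corresponding difference of states. Then $\Delta x_0=0$, $\Delta x_{l+1}=A\Delta x_l+B\Delta u_l$ and $\Delta u_k>0$. There are three cases.

- If $\Delta x_l>0$ for all $l>k$, take $h=e_k$. It raises exactly these states.
- If $\Delta x_{k+1}>0$ and there is a first $l>k$ with $\Delta x_{l+1}\le0$, then $\Delta u_l<0$. Take $h=e_k-A^{l-k}e_l$. It raises $x_{k+1},\dots,x_l$ and changes no other state.
- If $\Delta x_{k+1}\le0$, then $\Delta x_k<0$. Let $l<k$ be the last index with $\Delta x_l\ge0$. Again $\Delta u_l<0$. The direction $h=e_k-A^{l-k}e_l$ lowers $x_{l+1},\dots,x_k$ and changes no other state.

In each case, every input or state that moves differs from its value under $v$ and moves toward it. This proves properties 1 and 2. A negative entry $h_l$ only lowers $g_{j,l}$. Finally, $\langle\nabla F(v),h\rangle=b\sum_lh_l$. If $b\ne0$, then $b<0$ and $A=1$, so that $\sum_lh_l\in\{0,1\}$. This proves property 3. ■

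Put $\Lambda=\max_j\sum_m\max_{U_m}(r'_{j,m})^2$.

**Lemma 3:** Let Assumptions 1 and 2 hold. If $v\in D$, $\varepsilon\ge0$ and $0<\alpha\le1/\Lambda$, then
$$u=\operatorname{proj}_\Omega\big(v-\alpha\nabla(\varepsilon F+Q)(v)\big)\in D.$$

*Proof:* We have $\nabla Q(v)=\sum_{i,l}\pi_{i,l}(v)\nabla g_{i,l}(v)$, and all the coefficients are nonnegative because $v\in D$. Fix $j\in\mathcal J_c$ and $k$, and write $\sigma_m=r'_{j,m}(v_{m,k})$. We claim that, for every $m$,
$$r_{j,m}(u_{m,k})\ge r_{j,m}(v_{m,k})-\alpha\sigma_m^2\,g_{j,k}(v).\tag{10}$$
This is clear if the draw has not decreased. Otherwise, take $h$ from Lemma 2. The variational inequality of the projection gives
$$0\le\big\langle u-v+\alpha\nabla(\varepsilon F+Q)(v),h\big\rangle\le-|u_{m,k}-v_{m,k}|+\alpha|\sigma_m|\,g_{j,k}(v).$$
Convexity gives $r_{j,m}(u_{m,k})\ge r_{j,m}(v_{m,k})-|\sigma_m|\,|u_{m,k}-v_{m,k}|$, and (10) follows. Summing over $m$, we obtain $g_{j,k}(u)\ge(1-\alpha\Lambda)g_{j,k}(v)\ge0$. ■

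### C. Forward-Backward Splitting Algorithm

Let $\bar g\ge0$ be an upper bound for all $g_{j,k}$ on $\Omega$, and put
$$L=2\Lambda+\max_mq_{2,m}(\bar g+a_m).$$

> **ALGORITHM 1: Forward-backward splitting on the nonconvex penalty**
>
> **Initialization:** Choose $u^0\in D$ and weights $\varepsilon_i\in(0,1]$.
>
> **Iteration:** For $i=0,1,\dots$, compute in parallel over $m$
> $$u_m^{i+1}=\operatorname{proj}_{\Omega_m}\Big(u_m^i-\tfrac1L\nabla_{u_m}(\varepsilon_iF+Q)(u^i)\Big).$$

The projections are those of [11], but there are no multipliers or slack variables. Each subsystem needs only the residuals at its own nodes.

Any feasible point is an admissible start. So is the idle input $u^0=0$, provided that $0\in\Omega$, all $q_{0,m}\ge0$, and the loads at conserving nodes are nonnegative.

Let $W=\max_m(\bar u_m-\underline u_m)$ and $\omega=\max_m(\max_{U_m}p_m-\min_{U_m}p_m)$.

**Theorem 2:** Let Assumptions 1 and 2 hold on a network of any topology. Suppose that $C\ne\emptyset$ and $u^0\in D$.

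(i) With $\varepsilon_i=1/(i+1)$, the whole sequence $u^i$ converges to a global minimizer of (1). In particular, (1) is feasible and $p^{\rm CR}=p^{\rm NC}$.

(ii) For $N\ge1$ and $\varepsilon_i\equiv N^{-1/2}$,
$$\frac{F(u^N)-p^{\rm NC}}{MK}\le\frac{LW^2}{2\sqrt N},\qquad\frac{\|\pi(u^N)\|^2}{MK}\le\frac{LW^2}{N}+\frac{2\omega}{\sqrt N}.$$

Once Lemma 3 is available, the analysis follows that of convex penalty schemes [17], [18].

*Proof:* By Lemma 3, all iterates lie in $D$. They are therefore also the projected gradient iterates for the convex functions $\Phi_i=\varepsilon_iF+Q_+$.

Each subsystem is attached to at most two nodes, so the Cauchy–Schwarz inequality gives $\sum_{j,k}\langle\nabla g_{j,k},h\rangle^2\le2\Lambda\|h\|^2$ on $\Omega$. Along a segment in $\Omega$ with direction $h$, the function $\Phi_i$ is continuously differentiable and piecewise polynomial. Its second derivative is at most
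$$\sum_{j,k}\langle\nabla g_{j,k},h\rangle^2+\sum_{m,k}q_{2,m}(\bar g+a_m)h_{m,k}^2\le L\|h\|^2 .$$
Combining this bound with convexity and the projection inequality gives, for all $z\in\Omega$,
$$\begin{aligned}\Phi_i(u^{i+1})-\Phi_i(z)&\le\langle\nabla\Phi_i(u^i),u^{i+1}-z\rangle+\tfrac L2\|u^{i+1}-u^i\|^2\\&\le\tfrac L2\big(\|u^i-z\|^2-\|u^{i+1}-z\|^2\big).\end{aligned}\tag{11}$$
Let $p^*=\min_CF$, and let $Z$ be the set of minimizers of $F$ on $C$. Then $\Phi_i(z)=\varepsilon_ip^*$ for $z\in Z$.

(i) We use the Łojasiewicz inequality [19, Corollary 2.6.7]. It states that if two functions are continuous and semialgebraic on a compact semialgebraic set, and the first vanishes wherever the second does, then some positive integer power of the first is bounded in absolute value by a constant multiple of the absolute value of the second.

The function $\chi=(p^*-F)_+$ vanishes on $C$, which is the zero set of $Q_+$ in $\Omega$. Hence $\chi^\nu\le cQ_+$ on $\Omega$ for some $\nu$ and $c$. Since $\chi$ is bounded, we may take $\nu\ge2$. Young's inequality then gives
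$$2\varepsilon\chi\le\tfrac12Q_++c'\varepsilon^{\nu/(\nu-1)}$$
for a constant $c'$. Substituting $F-p^*=|F-p^*|-2\chi$ into (11), we obtain for every $z\in Z$
$$\varepsilon_i|F(u^{i+1})-p^*|+\tfrac12Q_+(u^{i+1})\le\tfrac L2\big(\|u^i-z\|^2-\|u^{i+1}-z\|^2\big)+c'\varepsilon_i^{\nu/(\nu-1)}.$$
The last term is summable. Therefore $\|u^i-z\|$ converges for each $z\in Z$, and the left side is summable.

It follows that $Q_+(u^i)\to0$. Since $\sum_i\varepsilon_i=\infty$, we also have $F(u^i)\to p^*$ along a subsequence. By compactness, some cluster point $\bar u$ lies in $Z$. As $\|u^i-\bar u\|$ converges, the whole sequence tends to $\bar u$. The set $D$ is closed, so $\bar u\in C\cap D=X$. By (2), $\bar u$ is a global minimizer and $p^*=p^{\rm CR}=p^{\rm NC}$.

(ii) Now $\Phi_i=\Phi$ is fixed, and (11) with $z=u^i$ shows that $\Phi(u^i)$ is nonincreasing. Summing (11) for a point $z\in Z$ gives
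$$\frac{F(u^N)-p^{\rm NC}}{\sqrt N}+\tfrac12\|\pi(u^N)\|^2\le\frac{L\|u^0-z\|^2}{2N}\le\frac{LMKW^2}{2N}.$$
Dropping the residual gives the first bound. The second follows from $p^{\rm NC}-F(u^N)\le MK\omega$. ■

For bounded node degrees, loads and subsystem data, the bounds in (ii) depend on neither the horizon nor the size of the network. Every iterate satisfies the converter equations, the dynamics and all bounds exactly. Only the power balances are approximate.

The equality $p^{\rm CR}=p^{\rm NC}$ is a dynamic counterpart of the result in [6]. The contribution of Theorem 2 is that the iteration on the nonconvex function itself reaches inputs that solve (1).

The requirement $u^0\in D$ carries real computational difficulty. The first reduction in Section II-E satisfies Assumption 2, and it shows that distinguishing $X\ne\emptyset$ from $D=\emptyset$ is NP-hard.

## IV. EXAMPLES

### A. Two Buffers on One Node

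Take one conserving node with load $-1/2$. Attach two buffers with $U_m=[-1,1]$ and draws $f_m(s)=s+s^2/4$. At each time, the balanced inputs form the arc
$$u_1+u_2+\tfrac14(u_1^2+u_2^2)=\tfrac12\tag{12}$$
between $(-1,1)$ and $(1,-1)$.

Let $K=1$, $a_1=a_2=1$ and $(b_1,b_2)=(1,2)$, with inactive state bounds. On the arc, the cost equals $\frac12+u_1+2u_2$ and is concave as a function of $u_1$. Its minimum is $p^{\rm NC}=-1/2$, attained at $(1,-1)$.

The arc leaves $(-1,1)$ in the direction $(3,-1)$, along which the cost has derivative $1$. Thus $(-1,1)$ is a strict local minimizer, with cost $3/2$. The relaxation of [11] has $p^{\rm CR}=-5/2$, attained at $u=(-1,-1)$.

Nevertheless, $u=(0,0)$ and $y=(\frac14,\frac14)$ is strictly feasible for that relaxation, as [11, Theorem 1] requires. The converters are convex and monotone, the outputs have positive weights, and the balance has nonzero gradient, so requirements i)–v) of [12] hold as well.

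Removing buffer $2$ leaves a separated network, whose only feasible input is $u_1=\sqrt6-2$. The relaxation of [11] still selects $u_1=-1$. The cut (5), which reads $f_1(u_1)\ge\frac12$, closes this gap. The tightening in Theorem 1(i) is therefore needed.

### B. A Disconnected Feasible Set

Keep both buffers, take $K=2$ and zero costs, and use integrators to impose $u_{m,0}+u_{m,1}\le0$ for $m=1,2$. On the arc (12) we have $u_1+u_2\ge0$, with equality only at its ends. Hence $X$ consists of two points, which visit the two ends in either order. Assumption 2 holds, so Theorem 2 includes problems that no homeomorphism can make convex.

### C. A Parallel-Hybrid Vehicle

The vehicle in [11, Section IV] has an engine at a dissipating mechanical node and a battery at a conserving electrical node. An electric machine bridges the two nodes. Its converters are monotone on their ranges, and its cost is the fuel used. It has one buffer and is therefore separated. Theorem 1(i) applies to every drive cycle, also if the battery dynamics are replaced by a linear model of higher order.

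The integrator model used in [11] satisfies Assumption 2. The idle input meets the charge-sustaining constraint and leaves no surplus at the electrical node. Algorithm 1 therefore converges from the idle input to a global solution on every feasible drive cycle.

## V. CONCLUSIONS

For trees with monotone converters and the costs of Section II-B, CVEM has only global solutions for every mission exactly when the network is separated. On such networks, two sweeps and one convex program solve the problem. Every other tree in this class admits exponentially many non-global local minimizers and, for rational data, has an NP-hard feasibility problem. For scalar buffers satisfying Assumption 2, FB splitting on the nonconvex penalty solves feasible instances on any topology from any point of $D$. Convergence of the primal-dual iteration of [11], and a necessary condition for networks with cycles of conserving nodes, are not settled here.
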